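# The Size of Geometric Programming Duals of Channel Capacity and Rate Distortion With State Information

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chiang and Boyd showed that channel capacity and rate distortion are the values of small geometric programs. We extend these duals to finite-alphabet memoryless problems with two-sided state information, and we bound their size from above and below. Let the encoder and the decoder observe alphabets of sizes $K$ and $M$, and let $n$ bound all alphabet sizes. Capacity with noncausal state information and input cost has an exact geometric programming dual. This dual and that of rate distortion need only $n^{O(\min(K,M))}$ terms.**

**Our lower bounds concern programs that compute the optimized Lagrangian at a fixed multiplier, and whose convex form depends affinely on the table of costs or distortions. When $K,M\le k$, and $k$ lies between a constant and a small power of $n$, the worst-case size needed for error $1/n$ is $n^{\Theta(k)}$. Programs of polynomial size have worst-case error $\Omega(\log n/\log\log n)$ nats, whereas error $\log n$ is trivial. These bounds use no complexity assumption. We also show that approximating capacity or rate distortion with state information within any additive constant is NP-hard.**

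***Index Terms*—Duality, Gel'fand–Pinsker channel, geometric programming, nonnegative rank, Shannon strategies, Wyner–Ziv problem.**

## I. Introduction

### A. Overview

After pointing out the duality between sources and channels, Shannon added in [1]:

> *This duality can be pursued further and is related to a duality between past and future and the notions of control and knowledge.*

Chiang and Boyd [2] expressed the duality through convex optimization. They proved that the Lagrange duals of capacity with input cost and of rate distortion are geometric programs no larger than the problem data.

Their account is incomplete when the terminals have state information. For capacity, they explain why their derivation does not apply. For rate distortion, their program gives a lower bound that is not always tight, and a tight program was later found by Shirazi, Basher, and Permuter [3]. That program, like the algorithms of Dupuis, Yu, and Willems [4], runs over all Shannon strategies [5], whose number is exponential in the size of the state alphabet. Spivak and Permuter [6] recently showed that two strategies suffice for channels with binary output and no input cost. They left larger output alphabets open.

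Let $K$ and $M$ be the sizes of the alphabets observed by the encoder and the decoder. Let $N$ be the size of the input or reconstruction alphabet, and let $n\ge\max(K,M,N,2)$.

Section II gives an exact geometric programming dual of capacity with two-sided state information and input cost. It contains the capacity dual of [2] as the case $K=1$, and it uses at most $2(KN^2)^{M-1}$ strategies. Section III shows that the tight dual of rate distortion needs at most $2(MN^2)^{K-1}$ strategies. Both duals therefore have polynomial size as soon as *either* terminal observes a bounded alphabet. We also give approximate duals that use no strategies.

Section IV proves lower bounds for programs that have a fixed multiplier and depend affinely on the cost or distortion table. For $K,M\le k$, with $k$ large and at most a small power of $n$, error $1/n$ requires size $n^{\Omega(k)}$ in the worst case. This matches our constructions up to the constant in the exponent. Moreover, polynomial-size programs of this kind improve on the trivial error $\log n$ by at most a factor $O(\log\log n)$ in the worst case.

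The lower bounds rest on an embedding of constraint satisfaction problems into the two coding problems, and on the nonnegative rank bound of Kothari, Meka, and Raghavendra [7]. The passage from programs to matrix factorizations goes back to Yannakakis [8] and, for general cones, to Gouveia, Parrilo, and Thomas [9]. Fawzi and Parrilo [10] proved exponential lower bounds for formulations of the cut polytope by semidefinite blocks of fixed size. We know of no earlier size lower bound for the problems considered here.

All alphabets are finite, and logarithms are natural. Symbols of probability zero are discarded from given distributions. We write $[m]=\{1,\dots,m\}$, and $\mathrm{TV}$ denotes total variation distance. Pinsker's inequality reads $D(P\|Q)\ge2\,\mathrm{TV}(P,Q)^2$.

### B. Geometric Programs and Extreme Strategies

A geometric program in convex form is

$$\text{minimize } f_0(\xi)\quad\text{subject to } f_i(\xi)\le0,\ i\ge1,\tag{1}$$

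where each $f_i$ is the logarithm of a sum of exponentials of affine functions. Its *size* is the total number of exponentials. An affine equality counts as two inequalities. Exponentiating the variables and the functions gives the standard form, in which the variables are positive. Optimal values are understood as infima or suprema.

Let $A\sim p$, let $i$ range over a finite set, and let the $f_{ia}$ be continuous convex functions on a convex set $\Xi$. The minimax theorem [11] gives

$$\max_{P(i|a)}\ \inf_{\xi\in\Xi}\ \sum_{a,i}p(a)P(i|a)f_{ia}(\xi)=\inf_{\xi\in\Xi}\ \sum_a p(a)\max_i f_{ia}(\xi).\tag{2}$$

Now let points $\boldsymbol e_{ix}$, for $i\in\mathcal I$ and $x\in[N]$, lie in an affine space of dimension $d\ge1$, which we identify with $\mathbf R^d$. A *strategy* is a map $t:\mathcal I\to[N]$. Call $\boldsymbol\theta\in\mathbf R^d$ *generic* if it is orthogonal to no nonzero difference $\boldsymbol e_{ix}-\boldsymbol e_{ix'}$. A generic $\boldsymbol\theta$ defines a strategy by letting $t(i)$ be the least $x$ that maximizes $\boldsymbol\theta^T\boldsymbol e_{ix}$. We call these strategies *extreme*. The next lemma is standard in the theory of Minkowski sums [12].

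*Lemma 1:* There are at most $2(|\mathcal I|N^2)^{d-1}$ extreme strategies. For all weights $\lambda_i\ge0$,

$$\sum_i\lambda_i\operatorname{conv}\{\boldsymbol e_{ix}:x\in[N]\}=\operatorname{conv}\Big\{\sum_i\lambda_i\boldsymbol e_{i,t(i)}:t\text{ extreme}\Big\}.$$

*Proof:* The strategy defined by $\boldsymbol\theta$ is constant on each region cut out by at most $H=|\mathcal I|N^2$ hyperplanes through the origin. There are at most $2\sum_{j<d}\binom{H-1}{j}\le2H^{d-1}$ regions. The two polytopes have the same support function at every generic $\boldsymbol\theta$, and hence everywhere. □

## II. Lagrange Dual of Channel Capacity With State Information

### A. The Channel Capacity Problem

The encoder knows an i.i.d. state $A\sim p$ noncausally and chooses an input $X$ at cost $c(A,X)\ge0$. The decoder observes $B\sim W(\cdot|A,X)$. Two-sided state information $(S_1,S_2)$ is covered by taking $A=S_1$ and $B=(Y,S_2)$, where $Y$ is the channel output.

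A *scheme* is a conditional law of $(U,X)$ given $A$, with $U$ finite. Its rate is $\rho=I(U;B)-I(U;A)$. For a budget $\Gamma\ge\sum_ap(a)\min_xc(a,x)$, the capacity is [13]–[15]

$$C(\Gamma)=\sup\{\rho:\mathbf E\,c(A,X)\le\Gamma\}.$$

Write $H_{ax}$ for the entropy of $W(\cdot|a,x)$. Extreme strategies are defined by the points $\boldsymbol e_{ax}=(W(\cdot|a,x),c(a,x))$, which lie in an affine space of dimension $M$. Their number is at most

$$\min\{N^K,\ 2(KN^2)^{M-1}\}.$$

They do not depend on $p$ or $\Gamma$.

### B. Geometric Programming Dual

*Proposition 1:* Let $\mathcal T$ be any set of strategies that contains the extreme ones. Consider the following geometric program of size $O(KM|\mathcal T|)$, with variables $w,z_b,\mu_a,v_{tab}$:

$$\begin{array}{ll}\text{minimize}&w^\Gamma\Big(\sum_bz_b\Big)\prod_a\mu_a^{p(a)}\\[2pt]
\text{subject to}&\sum_ap(a)v_{tab}\le z_b,\quad t\in\mathcal T,\ \text{all }b,\\[2pt]
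&\mu_a\,w^{c(a,t(a))}\prod_bv_{tab}^{W(b|a,t(a))}\ge e^{-H_{a,t(a)}},\quad t\in\mathcal T,\ \text{all }a,\\[2pt]
&w\ge1.\end{array}\tag{3}$$

- *Weak duality.* At every feasible point, the logarithm of the objective is at least $C(\Gamma)$.
- *Strong duality.* The logarithm of the optimal value equals $C(\Gamma)$.

*Proof:* We first reduce to schemes with $U=T\in\mathcal T$ and $X=T(A)$. The argument extends the splitting and merging used in [6].

Take any scheme. For each $u$, the vector $(P(B=\cdot\,|u),\mathbf E[c\,|u])$ belongs to $\sum_aP(a|u)\operatorname{conv}_x\boldsymbol e_{ax}$. By Lemma 1, it equals

$$\sum_{t\in\mathcal T}\lambda(t|u)\sum_aP(a|u)\boldsymbol e_{a,t(a)}$$

for some distribution $\lambda(\cdot|u)$. Draw $T\sim\lambda(\cdot|U)$, independently of $A$ given $U$, and send $T(A)$. The cost and the law of $(U,B)$ are unchanged, and $I(U,T;A)=I(U;A)$. The auxiliary variable $(U,T)$ thus has at least the original rate. Since $U-(T,A)-B$ is a Markov chain, $I(U;B|T)\le I(U;A|T)$. Discarding $U$ therefore does not lower the rate.

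For the reduced scheme, the chain rule gives

$$\rho=H(B)-I(A;T,B)-\mathbf E\,H_{A,T(A)}.$$

Let $\mathcal V$ be the convex set of positive pairs $(\boldsymbol z,\boldsymbol v)$ with $\sum_bz_b=1$ and $\sum_ap(a)v_{tab}\le z_b$. Equivalently, $v_{tab}=z_bQ(a|t,b)/p(a)$, where each $Q(\cdot|t,b)$ is positive with total mass at most one. Nonnegativity of divergence, applied to $\boldsymbol z$ and to $Q$, yields

$$H(B)-I(A;T,B)=\inf_{\mathcal V}\mathbf E[-\log v_{TAB}].$$

The infimum is approached by letting $\boldsymbol z$ and $Q$ tend to the true distributions.

Introduce a multiplier $\gamma\ge0$ for the cost, and put

$$f_{ta}=-H_{a,t(a)}-\sum_bW(b|a,t(a))\log v_{tab}-\gamma\big(c(a,t(a))-\Gamma\big).$$

Then $C(\Gamma)=\max_{P(t|a)}\inf_{\mathcal V,\gamma}\mathbf Ef_{TA}$. By (2),

$$C(\Gamma)=\inf_{\mathcal V,\gamma}\sum_ap(a)\max_{t\in\mathcal T}f_{ta}.$$

Program (3) is unchanged when $\boldsymbol z$ and $\boldsymbol v$ are multiplied, and $\boldsymbol\mu$ is divided, by a common factor. So we may assume $\sum_bz_b=1$. With $w=e^\gamma$, the least feasible value of $\log\mu_a$ is $\max_tf_{ta}-\gamma\Gamma$. Substituting this into the objective proves both claims. □

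When $K=1$, it is optimal to take $v_{tab}=z_b$, and $\mu_a$ can be absorbed into $\boldsymbol z$. This recovers Proposition 1 of [2]. Without input cost, the points $\boldsymbol e_{ax}$ lie in dimension $M-1$, so $2(KN^2)^{M-2}$ strategies suffice for $M\ge2$. The case $M=2$ gives the two strategies of [6].

### C. A Dual Without Strategies

The extreme strategies depend on the cost table. Discretizing the output simplex removes this dependence, at the price of a small error.

Fix $0<\varepsilon\le1$ and let $L=\lceil M/\varepsilon\rceil$. Let $\Theta$ be the set of output distributions whose entries are positive multiples of $1/(L+M)$. Then

$$|\Theta|\le\binom{L+M}{M}\le(9/\varepsilon)^M.$$

*Proposition 2:* The following program has size $O(KN(9/\varepsilon)^M)$, and the logarithm of its optimal value lies in $[C(\Gamma)-\varepsilon,C(\Gamma)]$:

$$\begin{array}{ll}\text{minimize}&w^\Gamma\Big(\sum_bz_b\Big)\prod_a\mu_a^{p(a)}\\[2pt]
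\text{subject to}&\sum_ap(a)v_{\theta a}\le1,\quad\theta\in\Theta,\\[2pt]
&\mu_av_{\theta a}w^{c(a,x)}\prod_b(z_b/\theta_b)^{W(b|a,x)}\ge1,\quad\theta\in\Theta,\ \text{all }a,x,\\[2pt]
&w\ge1.\end{array}\tag{4}$$

*Proof:* For a scheme with $U\in\Theta$, write $U_B$ for the probability that $U$ assigns to $B$, and define

$$\tilde\rho=H(B)+\mathbf E\log U_B-I(U;A).$$

Since $\mathbf E\log U_B\le-H(B|U)$, we have $\tilde\rho\le\rho$.

Conversely, let $q$ be any output distribution. The integers $\lfloor Lq_b\rfloor+1$ sum to at most $L+M$. Hence some $\theta\in\Theta$ satisfies $\theta_b\ge Lq_b/(L+M)$ for all $b$, and so $D(q\|\theta)\le\varepsilon$. In an arbitrary scheme, replace each value $u$ by such a $\theta$ for $q=P(B=\cdot\,|u)$, and keep $X$. This preserves the cost and does not increase $I(U;A)$. The new $\tilde\rho$ is thus at least the old $\rho$ minus $\varepsilon$.

Finally,

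$$\tilde\rho=\inf\mathbf E[\log U_B-\log z_B-\log v_{UA}],$$

where the infimum is over positive $\boldsymbol z,\boldsymbol v$ with $\sum_bz_b=1$ and $\sum_ap(a)v_{\theta a}\le1$. Add the multiplier $\gamma=\log w$, apply (2) with $i=(\theta,x)$, and introduce $\mu_a$ as before. This gives (4). □

## III. Lagrange Dual of Rate Distortion With State Information

### A. The Rate Distortion Problem

The encoder observes an i.i.d. source $A\sim p$, and the decoder observes $B\sim W(\cdot|A)$. A reconstruction $X$ incurs distortion $d(A,X)\ge0$. State information at the encoder is included in $A$.

A *scheme* consists of a finite $U$ with $U-A-B$ and a decoder $X=f(U,B)$. Its rate is $\rho=I(U;A|B)$. For $D\ge\sum_ap(a)\min_xd(a,x)$, the rate distortion function is [14], [16]

$$R(D)=\inf\{\rho:\mathbf E\,d(A,X)\le D\}.$$

Strategies now map $b$ to $x$. The extreme ones are defined by the points $\boldsymbol e_{bx}=(W(b|a)d(a,x))_a\in\mathbf R^K$. Their number is at most

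$$\min\{N^M,\ 2(MN^2)^{K-1}\}.$$

### B. Geometric Programming Dual

A tight dual over all strategies is due to [3]. The new point below is that the extreme strategies suffice.

*Proposition 3:* Let $\mathcal T$ contain the extreme strategies, and let $P(a|b)$ be the posterior of $A$. Consider the following program of size $O(KM|\mathcal T|)$:

$$\begin{array}{ll}\text{maximize}&w^{-D}\prod_a\mu_a^{p(a)}\\[2pt]
\text{subject to}&\sum_aP(a|b)v_{tab}\le1,\quad t\in\mathcal T,\ \text{all }b,\\[2pt]
&\mu_a\le\prod_b\big(v_{tab}w^{d(a,t(b))}\big)^{W(b|a)},\quad t\in\mathcal T,\ \text{all }a,\\[2pt]
&w\ge1.\end{array}\tag{5}$$

- *Weak duality.* At every feasible point, the logarithm of the objective is at most $R(D)$.
- *Strong duality.* The logarithm of the optimal value equals $R(D)$.

*Proof:* Given $U=u$, the expected distortion is the inner product of $P(A=\cdot\,|u)$ with $\sum_b\boldsymbol e_{b,f(u,b)}$. By Lemma 1, some extreme strategy $t_u$ does at least as well as $f(u,\cdot)$. Replacing $U$ by $T=t_U$ does not increase the rate.

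Nonnegativity of divergence gives $I(T;A|B)=\sup\mathbf E\log v_{TAB}$, where the supremum is over positive $\boldsymbol v$ satisfying the first line of constraints. Applying (2) with the signs reversed,

$$R(D)=\sup_{\boldsymbol v,\gamma\ge0}\Big\{\sum_ap(a)\min_{t\in\mathcal T}\sum_bW(b|a)\big[\log v_{tab}+\gamma d(a,t(b))\big]-\gamma D\Big\}.$$

This is (5) with $w=e^\gamma$. □

For $M=1$, this recovers Proposition 2 of [2]. The program in Proposition 3 of [2] corresponds to the restriction $v_{tab}=\mu_aw^{-d(a,t(b))}$ over all strategies, which can lose strong duality. For example, take a doubly symmetric binary source with crossover probability $0<q<1/2$, Hamming distortion, and $D=0$. The constant strategies force $\mu_a\le1/(1-q)$ under this restriction. The resulting bound is at most $-\log(1-q)$, which is less than $R(0)=H(A|B)$.

Programs (3) and (5) have the same pattern. Each strategy contributes one posynomial constraint per decoder symbol and one monomial constraint per encoder symbol. The bounds on the number of strategies correspond under the exchange of $K$ and $M$.

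### C. A Dual Without Strategies

Fix $0<\varepsilon\le1$ and let $L=\lceil K/\varepsilon\rceil$. Now let $\Theta$ be the set of source distributions with denominator $L$, so that $|\Theta|\le(9/\varepsilon)^K$. Write $h(\theta)$ for $H(A|B)$ when $A\sim\theta$.

*Proposition 4:* The following linear program is a geometric program in convex form of size $O(MN(9/\varepsilon)^K)$. Its optimal value lies in $[R(D),R(D)+\varepsilon]$:

$$\begin{array}{ll}\text{maximize}&h(p)+\sum_ap(a)\alpha_a-\gamma D\\[2pt]
\text{subject to}&h(\theta)+\sum_a\theta_a\alpha_a\le\sum_b\beta_{\theta b},\quad\theta\in\Theta,\\[2pt]
&\beta_{\theta b}\le\gamma\sum_a\theta_aW(b|a)d(a,x),\quad\theta\in\Theta,\ \text{all }b,x,\\[2pt]
&\gamma\ge0.\end{array}\tag{6}$$

*Proof:* We use the familiar description of an auxiliary variable by its posteriors. Put $\bar d(\theta)=\sum_b\min_x\sum_a\theta_aW(b|a)d(a,x)$. Program (6) is the dual of minimizing $h(p)-\sum_\theta\lambda_\theta h(\theta)$ over $\lambda_\theta\ge0$, subject to

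$$\sum_\theta\lambda_\theta\theta=p,\qquad\sum_\theta\lambda_\theta\bar d(\theta)\le D.$$

This minimizes the rate over schemes whose posteriors lie in $\Theta$, so its value is at least $R(D)$.

Conversely, take any scheme, with posteriors $q_u=P(A=\cdot\,|u)$. Given $U$, let $\hat q$ be the empirical distribution of $L$ independent samples from $q_U$, and draw $A$ from $\hat q$. The law of $(U,A)$ is unchanged, and the posterior of $A$ given $(U,\hat q)$ is $\hat q\in\Theta$. The auxiliary variable $(U,\hat q)$ permits the same decoder. Its rate exceeds the original rate by

$$I(\hat q;A|U,B)\le I(\hat q;A|U)=\mathbf E\,D(\hat q\|q_U)\le\mathbf E\,\chi^2(\hat q\|q_U)\le\frac{K-1}{L}\le\varepsilon.\qquad\square$$

## IV. Lower Bounds on the Size of the Duals

### A. Formulations

A single number is always the value of a trivial program, so a size bound must concern a family of problems. We fix $(p,W)$ and let the cost or distortion table vary. In this section, $c$ denotes either table.

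The *objective* of a scheme is $\rho-\mathbf Ec$ for a channel and $-\rho-\mathbf Ec$ for a source. It is an affine function of $c$. Let $F(c)$ be its supremum over all schemes. Thus

$$F(c)=\sup_\Gamma[C(\Gamma)-\Gamma]\quad\text{or}\quad F(c)=-\inf_D[R(D)+D].\tag{7}$$

Other multipliers are obtained by scaling the table.

A *formulation of accuracy $\varepsilon$* is a program (1) in which every exponentiated function is affine in $(\xi,c)$, and whose optimal value is within $\varepsilon$ of $F(c)$ for every nonnegative table $c$. The coefficients may be arbitrary real numbers that depend on $(p,W)$ in any way. Auxiliary variables are unrestricted.

The proofs of Propositions 1–4 remain valid with $\gamma$ fixed at $1$ and the budget term deleted. Taking $\mathcal T$ to be the set of all strategies, and negating the objective for sources, we obtain formulations of the following sizes.

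| | Accuracy $0$ | Accuracy $\varepsilon$ |
|---|---|---|
| Channel | $O(KMN^K)$ | $O(KN(9/\varepsilon)^M)$ |
| Source | $O(KMN^M)$ | $O(MN(9/\varepsilon)^K)$ |

In particular, size $n^{O(\min(K,M))}$ always suffices for accuracy $1/n$. Accuracy $\log n$ is trivial, since $F(c)$ is within $\log n$ of $-\sum_ap(a)\min_xc(a,x)$. The latter is the value of a linear program of size $KN+1$.

### B. Nonnegative Rank

The nonnegative rank $\operatorname{rank}_+G$ is the least number of nonnegative rank-one matrices that sum to $G$. The following lemma is proved in the Appendix.

*Lemma 2:* Suppose there is a formulation of size $r$ and accuracy $\varepsilon>0$. Let $c^\omega$ be finitely many nonnegative tables with $F(c^\omega)\le\tau$. Let $F_y$ be the objectives of finitely many schemes. If the entries of the matrix

$$G_{\omega y}=\tau+4\varepsilon-F_y(c^\omega)$$

are at most $G^*$, then $\operatorname{rank}_+G\le(9G^*/\varepsilon)^3(2r+KN)^4$.

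The next lemma combines two published results.

*Lemma 3:* There is a constant $0<\delta_1\le1$ with the following property. Let $\ell\ge1/\delta_1$, and let $m\ge\ell^{1/\delta_1}$ be a power of two. Then there are a map $g:[m]^2\to\{\pm1\}$ and a system of at most $\ell/\delta_1$ parity equations, each on three distinct variables out of $\ell$, such that:

1. the fraction $\operatorname{viol}(z)$ of violated equations is at least $2/5$ for all $z\in\{\pm1\}^\ell$;
2. the matrix with entries $\operatorname{viol}(g(\omega_1,y_1),\dots,g(\omega_\ell,y_\ell))-1/5$, indexed by $\omega,y\in[m]^\ell$, has nonnegative rank at least $m^{\delta_1\ell}$.

*Proof:* By Grigoriev [17] and Schoenebeck [18], for all large $\ell$ there is a system of $O(\ell)$ such equations that satisfies 1) and admits a linear functional $\tilde{\mathbf E}$ with these properties: $\tilde{\mathbf E}1=1$, $\tilde{\mathbf E}\operatorname{viol}=0$, and $\tilde{\mathbf E}$ is nonnegative on every nonnegative function of at most $d=\Omega(\ell)$ variables.

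Let $\deg_+f$ be the least $j$ such that $f$ is a sum of nonnegative functions of at most $j$ variables each. Theorem 1.7 of [7] provides absolute constants $\alpha,\alpha'>0$ and, for each power of two $m\ge\ell^{\alpha'}$, a map $g$ such that

$$\operatorname{rank}_+\big[f(g(\omega_1,y_1),\dots,g(\omega_\ell,y_\ell))\big]\ge m^{\alpha(\deg_+(f+1/\ell)-8\deg f)}$$

for every nonnegative $f$ on $\{\pm1\}^\ell$ with mean one.

Take $f=\frac{10}{3}(\operatorname{viol}-\frac15)$. It is nonnegative and has degree at most three. Its mean is one because $\operatorname{viol}$ has mean $1/2$. Since $\tilde{\mathbf E}(f+1/\ell)=-2/3+1/\ell<0$, we have $\deg_+(f+1/\ell)>d$. □

### C. Embedding Constraint Satisfaction Problems

Let $\pi$ be a positive distribution on a set $\mathcal S$ of three-element subsets of $[\ell]$. A *penalty* $\psi$ is a family of functions $\psi_s:[m]^s\to[0,1]$, for $s\in\mathcal S$. For an assignment of labels $y\in[m]^\ell$, put

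$$\operatorname{val}(y)=\sum_s\pi(s)\psi_s(y_s),\qquad\operatorname{opt}=\min_y\operatorname{val}(y).$$

We represent labels by distributions on a set $\mathcal Z$. Let $V_0$ be uniform on $\mathcal Z$. For $\sigma=\pm1$ and $y\in[m]$, let

$$V_{\sigma,y}(z)=(1+\sigma\phi_y(z))V_0(z),$$

where $\phi_y$ has mean zero and $|\phi_y|\le1/2$. We require $\mathrm{TV}(V_{\sigma,y},V_{\sigma',y'})\ge\eta$ whenever $y\ne y'$. Two choices will be used.

- *Binary labels.* Take $\mathcal Z=\{\pm1\}$ and $\phi_y(z)=yz/(2m)$. Then $\eta=1/(4m)$.
- *Hadamard labels.* For $m$ a power of two, let $\mathcal Z$ be the Boolean cube with $2m$ points, and let the $2\phi_y$ be distinct nonconstant characters. Then $\eta=1/4$.

For a distribution $q$ on $\mathcal Z$, let $\hat y(q)$ be the label of a nearest $V_{\sigma,y}$ in total variation. The triangle inequality and Pinsker's inequality give

$$y\ne\hat y(q)\ \Longrightarrow\ \min\{D(V_{\sigma,y}\|q),\,D(q\|V_{\sigma,y})\}\ge\eta^2/2.\tag{8}$$

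The sign $\sigma$ serves to make the average distribution uniform. A related symmetrization appears in the hardness proof for Holevo capacity in [19].

*Lemma 4:* Let $0<\kappa\le\eta^2/8$. There are a channel and a source, both independent of $\psi$, with the following alphabet sizes:

$$\begin{array}{llll}\text{channel:}&K=|\mathcal S|,&M\le(\ell+1)|\mathcal Z|,&N=8m^3,\\
\text{source:}&K\le(\ell+1)|\mathcal Z|,&M=|\mathcal S|,&N=8m^3|\mathcal S|.\end{array}$$

In each case, every penalty $\psi$ has a nonnegative table $c^\psi$, and every $y\in[m]^\ell$ has a scheme independent of $\psi$, whose objective $F_y$ satisfies

$$F_y(c^\psi)=-1-\kappa\operatorname{val}(y).\tag{9}$$

Moreover,

$$F(c^\psi)\le-1-\kappa\operatorname{opt}+80\kappa^2.\tag{10}$$

*Proof:* In both constructions, $S\sim\pi$ and $J$ is uniform on $S\cup\{0\}$.

*The channel.* The state is $A=S$. An input consists of three pairs $(\sigma_i,y_i)$, attached in order to the elements $i\in S$. The channel draws $J$ and outputs $B=(J,Z)$ with $Z\sim V$. Here $V=V_{\sigma_J,y_J}$ if $J\ne0$, and $V=V_0$ if $J=0$. The cost is

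$$c^\psi(s,x)=1+\kappa\psi_s(y_s)+\tfrac14\sum_{i\in s}D(V_{\sigma_i,y_i}\|V_0).$$

For (9), let $U$ be a uniform sign independent of $S$, and send the pairs $(U,y_i)$ for $i\in S$. Then $Z$ is uniform given $J$, so the rate is $\mathbf E\,D(V\|V_0)$. This cancels the last term of the expected cost.

For (10), take any scheme. Let $Y_S$ be the labels it sends, and put $\beta=I(U;S)$. The event $J=0$ has probability $1/4$ and is independent of $(U,S)$. Data processing on its complement gives $I(U;J)\le3\beta/4$.

Let $q_{u,j}$ be the law of $Z$ given $(U,J)=(u,j)$. Since $q_{U,J}=\mathbf E[V|U,J]$,

$$I(U;Z|J)\le\mathbf E\,D(q_{U,J}\|V_0)=\mathbf E\,D(V\|V_0)-\mathbf E\,D(V\|q_{U,J}).$$

The objective is therefore at most

$$-1-\beta/4-\mathbf E\,D(V\|q_{U,J})-\kappa\,\mathbf E\psi_S(Y_S).$$

Define $\hat Y_i=\hat y(q_{U,i})$, choosing an arbitrary label if $q_{U,i}$ is undefined. The assignment $\hat Y$ is a function of $U$. Given $(U,S,X)$ with $Y_S\ne\hat Y_S$, the index $J$ hits a disagreement with probability at least $1/4$. By (8) and $\eta^2/2\ge4\kappa$,

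$$\mathbf E\,D(V\|q_{U,J})\ge\kappa\,\mathbf{Prob}\{Y_S\ne\hat Y_S\}.$$

Since $0\le\psi\le1$, it follows that

$$\mathbf E\,D(V\|q_{U,J})+\kappa\,\mathbf E\psi_S(Y_S)\ge\kappa\,\mathbf E\psi_S(\hat Y_S).$$

If $U$ and $S$ were independent, the last expectation would be at least $\operatorname{opt}$. By Pinsker's inequality, it is at least $\operatorname{opt}-\sqrt{\beta/2}$. Now (10) follows from $\kappa\sqrt{\beta/2}-\beta/4\le\kappa^2/2$.

*The source.* Let $Z\sim V_0$ be independent of $(S,J)$. The encoder observes $A=(J,Z)$, and the decoder observes $B=S$. A reconstruction $x$ consists of a triple $s'\in\mathcal S$ and pairs $(\sigma_i,y_i)$ for $i\in s'$. The distortion is

$$c^\psi((j,z),x)=1+\kappa\psi_{s'}(y_{s'})+\begin{cases}-\log\big(V_{\sigma_j,y_j}(z)/V_0(z)\big),&j\in s',\\0,&j=0,\\4\kappa,&\text{otherwise.}\end{cases}$$

It is nonnegative because $V_{\sigma,y}/V_0\le3/2$.

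For (9), let $U$ be a uniform sign independent of $(S,J)$. Draw $Z$ from $V_{U,y_J}$ if $J\ne0$, and from $V_0$ otherwise. This gives the correct law of $(A,B)$, and $U-A-B$ holds. The decoder outputs $S$ with the pairs $(U,y_i)$. The rate is $\mathbf E[\mathbf 1\{J\ne0\}D(V_{U,y_J}\|V_0)]$, which cancels the expected logarithmic term of the distortion.

For (10), take any scheme. Its decoder outputs a triple $S'$ with signs and labels $Y'$, all of them functions of $(U,S)$. Define $q_{u,j}$ and $\hat Y$ as above, and now put $\beta=I(U;J|S)$. The law of $Z$ given $(U,J,S)$ is $q_{U,J}$, so

$$\rho=\beta+\mathbf E\,D(q_{U,J}\|V_0).$$

When $J\in S'$, we combine this divergence with the distortion through the identity

$$D(q\|V_0)-\sum_zq(z)\log\frac{V(z)}{V_0(z)}=D(q\|V).$$

Otherwise we discard the divergence. By (8), we obtain $\rho+\mathbf Ec^\psi\ge1+\beta+\mathbf E\Lambda$, where

$$\Lambda(U,S,J)=\kappa\psi_{S'}(Y')+4\kappa\,\mathbf 1\{J\ne0,\text{ and either }J\notin S'\text{ or }Y'_J\ne\hat Y_J\}.$$

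Note that $0\le\Lambda\le5\kappa$.

Fix $(u,s)$ and average $\Lambda$ over $J$ uniform on $s\cup\{0\}$. If $S'=s$ and $Y'=\hat Y_s$, the average is $\kappa\psi_s(\hat Y_s)$. In every other case, some element of $s$ activates the indicator, and the average is at least $\kappa\ge\kappa\psi_s(\hat Y_s)$. Hence $\Lambda$ has mean at least $\kappa\operatorname{opt}$ under the product law $P'=P_{SJ}\times P_{U|J=0}$.

It remains to compare $P'$ with the true law $P=P_{SJ}P_{U|J}$. Let $P''=P_{SJ}P_{U|S}$. Since $D(P\|P'')=\beta$,

$$\mathrm{TV}(P,P'')=\mathbf E\,\mathrm{TV}(P_{U|J},P_{U|S})\le\sqrt{\beta/2}.$$

The event $J=0$ has probability $1/4$ and is independent of $S$. It therefore contributes exactly $\frac14\mathrm{TV}(P',P'')$ to this expectation. So $\mathrm{TV}(P',P'')\le4\sqrt{\beta/2}$, and $\mathrm{TV}(P,P')\le5\sqrt{\beta/2}$. Consequently,

$$\rho+\mathbf Ec^\psi\ge1+\kappa\operatorname{opt}+\beta-25\kappa\sqrt{\beta/2}\ge1+\kappa\operatorname{opt}-\tfrac{625}{8}\kappa^2.$$

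This proves (10). □

### D. Size and Accuracy

*Lemma 5:* There is a constant $\delta_2>0$ with the following property. Let $\ell$ be sufficiently large, and let $m$ be as in Lemma 3. Let $\mathcal S$ be the set of triples in that parity system, and let $\pi$ give their frequencies. With either choice of labels, every formulation of accuracy $\eta^2/32000$ for the channel or the source of Lemma 4 has size at least $m^{\delta_2\ell}$.

*Proof:* Take $\kappa=\eta^2/800$ and $\varepsilon=\kappa/40$. For $\omega\in[m]^\ell$, let $\psi^\omega_s(y_s)$ be the fraction of the equations on $s$ that are violated by $(g(\omega_i,y_i))_{i\in s}$. Write $c^\omega$ for the associated table.

Each of these penalties has $\operatorname{opt}\ge2/5$. By (10), $F(c^\omega)\le\tau=-1-3\kappa/10$. By (9),

$$\tau+4\varepsilon-F_y(c^\omega)=\kappa\big[\operatorname{viol}(g(\omega_1,y_1),\dots,g(\omega_\ell,y_\ell))-\tfrac15\big].$$

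These entries are at most $\kappa$. For a formulation of size $r$, Lemmas 2 and 3 give

$$m^{\delta_1\ell}\le360^3(2r+KN)^4.$$

Since $KN=O(m^6)$, the claim follows for large $\ell$. □

*Proposition 5:* There is an absolute constant $\delta>0$ such that the following holds for all integers $k\ge1/\delta$ and $n\ge k^{1/\delta}$. There are a channel and a source, each with $K,M\le k$ and $N\le n$, for which every formulation of accuracy $1/n$ has size at least $n^{\delta k}$.

*Proof:* Use binary labels. Let $\ell=\lfloor\delta_1k/4\rfloor$, and let $m$ be the largest power of two not exceeding $n^{1/5}$. If $\delta$ is small enough, Lemma 5 applies and

$$|\mathcal S|\le k,\qquad2(\ell+1)\le k,\qquad8m^3k\le n,\qquad\frac1n\le\frac{\eta^2}{32000}.$$

The size is at least $m^{\delta_2\ell}\ge n^{\delta k}$. □

In this range of $k$ and $n$, the worst-case size needed for accuracy $1/n$ is thus $n^{\Theta(k)}$. All four entries of the table in Section IV-A have the right exponent up to a constant factor. The next result shows that even a coarse approximation is expensive.

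*Proposition 6:* There is an absolute constant $\delta>0$ such that the following holds for all sufficiently large $n$. There are a channel and a source, each with $K,M,N\le n$, for which every formulation of accuracy $\delta\log n/\log\log n$ has size at least $n^{\log n}$.

*Proof:* Consider the $\Delta$-fold memoryless extension of a channel or source, with the table $c^{\oplus\Delta}$ that adds up the $\Delta$ coordinate costs. Its value is

$$F_\Delta(c^{\oplus\Delta})=\Delta F(c).\tag{11}$$

Product schemes give one inequality. The other is the single-letterization step in the standard converses [15]. For a channel, put $U_j=(U,B_1^{j-1},A_{j+1}^\Delta)$. The Csiszár sum identity gives

$$I(U;B^\Delta)-I(U;A^\Delta)\le\sum_j\big[I(U_j;B_j)-I(U_j;A_j)\big].$$

For a source, put $U_j=(U,(B_i)_{i\ne j})$. Subadditivity of conditional entropy gives

$$I(U;A^\Delta|B^\Delta)\ge\sum_jI(U_j;A_j|B_j).$$

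In both cases, $(U_j,X_j)$ is a scheme for the $j$th coordinate, which proves (11).

Now use Hadamard labels, so that $\varepsilon_0=\eta^2/32000$ is an absolute constant. Let $\ell=\lceil(\log n)^2\rceil$, and let $m$ be the least power of two allowed by Lemma 3. The alphabets in Lemma 5 then have size $(\log n)^{O(1)}$. We can therefore take an extension of length $\Delta=\Omega(\log n/\log\log n)$ whose alphabets have size at most $n$.

Suppose this extension has a formulation of size $r$ and accuracy $\Delta\varepsilon_0$. Substitute the table $c^{\oplus\Delta}$, and minimize a new variable $\xi_0$ under the additional constraint $f_0-\Delta\xi_0\le0$. By (11), this is a formulation of the original problem with size $r+1$ and accuracy $\varepsilon_0$. Lemma 5 gives $r\ge m^{\delta_2\ell}-1\ge e^\ell\ge n^{\log n}$ for large $n$. □

### E. Arbitrary Algorithms

The programs built from extreme strategies are not formulations in the above sense, because $\mathcal T$ changes with the table. Lemma 4 also limits methods of that kind, under standard complexity assumptions.

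*Corollary 1:* Consider instances with rational data.

1. For every fixed $\varepsilon>0$, computing $C(\Gamma)$ within $\varepsilon$ is NP-hard under Turing reductions. The same holds for $R(D)$.
2. Assume the exponential time hypothesis. Then no algorithm computes $F(c)$ within $\varepsilon$ in time $f(k)(\lambda/\varepsilon)^{o(k)}$ for a computable $f$. Here $\lambda$ is the input length, $k=M$ for channels, and $k=K$ for sources.

*Proof:* Rounding a table changes $F$ by at most the largest rounding error. We may therefore use rational approximations of the tables in Lemma 4. We use binary labels throughout.

For 1), Håstad [20] proved that it is NP-hard to distinguish $\operatorname{opt}\le1/10$ from $\operatorname{opt}\ge2/5$ for systems of three-variable parity equations. Apply Lemma 4 with $m=2$ and $\kappa=\eta^2/800$. The two cases give $F\ge-1-\kappa/10$ and $F\le-1-3\kappa/10$. By (11), an extension of constant length makes this gap larger than any prescribed constant. By (7) and monotonicity, evaluating $C$ or $R$ within $\varepsilon$ on a grid of unit spacing determines $F$ within $\varepsilon+1$. The tables are bounded, so the grid has bounded size.

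For 2), the hypothesis rules out deciding whether an $m$-vertex graph has an $\ell$-clique in time $f(\ell)m^{o(\ell)}$ [21]. Let $\pi$ be uniform on all triples of $[\ell]$. Let $\psi_s$ be zero if its three labels form a triangle, and one otherwise. Then $\operatorname{opt}=0$ if there is an $\ell$-clique, and $\operatorname{opt}\ge\ell^{-3}$ if there is none. With $\kappa=\eta^2/(160\ell^3)$, Lemma 4 separates the two values of $F$ by at least $\kappa/(2\ell^3)$. Here $k=2(\ell+1)$, while $\lambda$ and the inverse gap are polynomial in $m$ and $\ell$. □

## V. Conclusion

With two-sided state information, both capacity and rate distortion have exact geometric programming duals of size $n^{O(\min(K,M))}$. Among formulations that depend affinely on the cost or distortion table, this exponent is optimal up to a constant factor at accuracy $1/n$, in the range of Proposition 5. The best worst-case error of such formulations at polynomial size lies between $\Omega(\log n/\log\log n)$ and $\log n$. The constant in the exponent and the remaining factor $\log\log n$ are left open.

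## Appendix
## Proof of Lemma 2

We first obtain a factorization in the manner of [8], [9]. We then round its factors, an idea related to the rescaling and rounding in [22].

Let $e_1,\dots,e_r$ be the affine functions exponentiated in the formulation. Let $\Omega$ be the set of points $\zeta=(\xi_0,\xi,c,u_1,\dots,u_r)$ such that:

- $c\succeq0$;
- $u_j\ge\exp(e_j(\xi,c)-\xi_0)$ for each term of $f_0$;
- $u_j\ge\exp e_j(\xi,c)$ for each other term;
- the $u_j$ belonging to any one function $f_i$ sum to at most one.

Thus $\Omega$ is defined by $\nu\le2r+KN$ conditions $\Phi_j(\zeta)\in E_j$, where each $\Phi_j$ is an affine map into $\mathbf R^2$ and each $E_j$ is convex.

The accuracy of the formulation has two consequences. First, for every $y$, the affine function $\xi_0+\varepsilon-F_y(c)$ is nonnegative on $\Omega$. Second, for every $\omega$, there is a point $\zeta_\omega\in\Omega$ with $c=c^\omega$ and $\xi_0=\tau+2\varepsilon$. The value of the $y$th function at $\zeta_\omega$ is $G_{\omega y}-\varepsilon$.

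Replace each $E_j$ by $\Phi_j(\Omega)$, which leaves $\Omega$ unchanged. A relative interior point of $\Omega$ is now mapped into the relative interior of every $E_j$ [23, Theorem 6.6]. Under this condition, duality holds with attainment [23, Theorem 16.3, applied to the indicator of $\prod_jE_j$]. That is, every affine function that is nonnegative on $\Omega$ can be written as $\sum_jh_j\circ\Phi_j$, where $h_j$ is affine on $\mathbf R^2$ and nonnegative on $E_j$.

Applying this to each $y$ gives

$$G_{\omega y}-\varepsilon=\sum_{j=1}^\nu Q^j_{\omega y},\qquad Q^j_{\omega y}=h_{j,y}(\Phi_j(\zeta_\omega)).$$

Each matrix $Q^j$ is nonnegative, has rank at most three, and has entries at most $G^*$.

Fix $j$, and let $d\le3$ be the rank of $Q^j$. Choose $d$ rows that span a parallelepiped of maximum volume. By Cramer's rule, every row has coordinates in $[-1,1]^d$ with respect to these rows.

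Put $L=\lceil3G^*\nu/\varepsilon\rceil$, and consider the grid of spacing $1/L$ in this cube. The coordinate vector of each row is a convex combination of grid points within distance $1/L$ of it in every coordinate. The vector represented by any such grid point differs from that row by at most $3G^*/L\le\varepsilon/\nu$ in each entry. It therefore becomes nonnegative when $\varepsilon/\nu$ is added to all its entries.

Hence all rows of the entrywise shift $Q^j+\varepsilon/\nu$ are convex combinations of a common set of at most $(2L+1)^3$ nonnegative vectors. The shifted matrices sum to $G$. Since $G^*\ge4\varepsilon$, we conclude that

$$\operatorname{rank}_+G\le\nu(2L+1)^3\le(9G^*/\varepsilon)^3\nu^4.\qquad\square$$
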